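\documentclass{article}
\usepackage{times,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\cL{\mathcal L}
\newcommand\cE{\mathcal E}
\newcommand\cT{\mathcal T}
\newcommand\eps{\epsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Optimal payment schedules in continuous time:\\ a two-thirds law for the cost of moral hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when and how often to pay an agent whose hidden effort drives a Brownian output. Payments are non-negative lump sums at deterministic dates. The principal is risk neutral and does not discount. The agent has a smooth strictly concave utility, a smooth uniformly convex effort cost of quadratic growth, and a discount rate $k$. Let $k\to0$, let the horizon be much longer than $k^{-2/3}\log(1/k)$, and let any cap on incentives exceed their efficient level. We prove that moral hazard then costs $(C+o(1))k^{2/3}$ per unit of time, where $C$ is explicit and involves the first zero of the Airy function. No calendar improves on equally spaced dates at this order. Under every asymptotically optimal schedule, the rescaled continuation utility converges in finite-dimensional distributions to the Ferrari--Spohn diffusion. The condition on the horizon is necessary. We also obtain sharp asymptotics for the benchmark with power utility and quadratic cost, when the horizon and $k>0$ are fixed and the number of payments tends to infinity. Equal spacing is asymptotically optimal there without a cap, while under a fixed cap the optimal dates have an explicit back-loaded density.
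\end{abstract}

\section{Introduction}

An employer who cannot observe effort must decide what to pay, and also how often and on which dates. Alonso Alvarez, Bayraktar, Ekren and Huang \cite{ABEH24} formulated this schedule design problem in continuous time. For a given list of deterministic dates they reduced it to stochastic control, and in a benchmark model they characterized the principal's value by a recursive system of HJB equations. The choice of the frequency, of the dates and of the length of commitment was explored there numerically. The present paper answers these three questions asymptotically, optimizing over all deterministic calendars.

The continuous-time theory goes back to Holmstr\"om and Milgrom \cite{HM87}. Sannikov \cite{San08} used the agent's continuation utility as a state variable, and \cite{CPT18} made this reduction general. Unequal discount rates are treated in \cite{PT24}. Payments at stopping times are studied in \cite{AEH25}, through variational inequalities and simulations. For a single terminal payment and exponential utility, \cite{BDV26} constructs the optimal contract under limited liability and finds an initial rent that grows with the horizon. None of these papers determines an optimal calendar.

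In discrete time, Radner \cite{Rad85} showed that patient parties can approach efficiency. The order of the remaining loss, under a common discount factor, is studied in \cite{HT16,SW25}. Conditions under which short-term contracts replicate long-term ones are given in \cite{FHM90,RS90}. In our model the loss comes from the agent being more impatient than the principal. Limited liability forces the principal to hold back part of his pay, and his impatience makes this costly.

Our contributions are the following. Firstly, in Section \ref{pa} we allow general smooth preferences (Assumption \ref{ass}) and any cap on incentives above their efficient level. We let the agent's discount rate $k$ tend to zero, with a horizon $T\gg k^{-2/3}\log(1/k)$. Theorem \ref{main} shows that the cost of moral hazard per unit of time is asymptotic to
\[
\omega\Big(\frac{z\,k^2}{2\Gamma}\Big)^{1/3},\qquad \omega=2.338\ldots
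\]
Here $-\omega$ is the first zero of the Airy function, and $z,\Gamma$ are explicit constants. Equally spaced dates attain this value. Theorem \ref{structure} describes every asymptotically optimal schedule. Its dates are evenly spread, its effort and pay follow an explicit feedback rule, and its continuation utility converges to a diffusion that does not depend on the preferences.

Secondly, in Section \ref{bench} we turn to the benchmark of \cite{ABEH24}, with fixed $T$, fixed $k>0$ and $N\to\infty$ payments. Without a cap, we obtain the value up to and including the cost of moral hazard. Under a fixed cap the answer changes: the fraction of optimal dates after time $t$ tends to $\arccosh(e^{k(T-t)})/\arccosh(e^{kT})$.

Finally, in Section \ref{design} we derive the optimal frequency when each date carries a fee. We also prove, in the setting of Section \ref{pa}, that renegotiation is asymptotically costless exactly when contracts last much longer than $k^{-2/3}\log(1/k)$. All the optimality statements are asymptotic. We do not claim that equal spacing is exactly optimal for a given $k$.

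The main difficulty is the bound over all calendars. By moving the dates, the principal adds a rough deterministic drift to the continuation utility at no direct cost, so there is no single HJB equation to verify against. We follow instead the Shannon entropy of the continuation utility, which deterministic shifts leave unchanged. Noise produces entropy, and the principal can remove it only by distorting effort or pay.

Several ingredients are borrowed. The link between entropy production and Fisher information is classical \cite{Sta59,Fol85}, and so is the link between quadratic drift control and principal eigenvalues \cite{Hol77}. The limit diffusion was introduced by Ferrari and Spohn \cite{FS05} for Brownian motion above a barrier. The closest asymptotic result we know is the cube-root law of Kim and Randhawa \cite{KR18} for pricing in queues, which comes from a similar balance between holding and control costs. Steering by a Brownian bridge near maturity is used for pricing in \cite{AR12}.

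\section{Set up}\label{setup}

The gross output satisfies $dX_t=\alpha_tdt+dB_t$ on $[0,T]$, where $\alpha$ is the agent's effort and $B$ is a Brownian motion. The agent has effort cost $c$, utility $U$, discount rate $k>0$ and reservation utility $R\ge0$. We write $\Phi:=U^{-1}$.

\begin{ass}\label{ass}
The mappings $c$ and $\Phi$ have the following properties.
\begin{itemize}
\item[(i)] $c\in C^3(\RR)$, $c(0)=c'(0)=0$, and $c''$ lies between two positive constants.
\item[(ii)] $\Phi:[0,\infty)\to[0,\infty)$ is continuous and increasing, with $\Phi(0)=0$. On $(0,\infty)$ it is $C^3$ and $\Phi''>0$.
\end{itemize}
\end{ass}

We include a scale parameter $h\in(0,1]$: a payment $h\Phi(\eta)$ gives the agent utility $h\eta$. The model of \cite{ABEH24} has $h=1$. Small values of $h$ will be used in Section \ref{bench}. We also fix a cap $K\in(0,\infty]$ on the sensitivity of the contract.

\begin{definition}\label{def}
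A \emph{calendar} $\cT$ is a deterministic set of dates $0<T_1<\dots<T_N\le T$. A \emph{schedule} on $\cT$, defined on any filtered space carrying $B$, consists of a constant $Y_0\ge R$, a progressive process $\alpha$ with $\EE\int_0^T\alpha_t^2dt<\infty$, and integrable $\mathcal F_{T_i}$-measurable variables $\eta_i\ge0$. We require that $Z:=c'(\alpha)$ satisfies $|Z|\le K$, and that the solution of
\begin{equation}\label{Y}
Y_t=Y_0+\int_0^t\big(kY_s+c(\alpha_s)\big)ds+\int_0^tZ_sdB_s-h\sum_{T_i\le t}\eta_i
\end{equation}
satisfies $Y\ge0$ and $Y_T=0$. The principal's profit and value are
\[
J:=\EE\Big[\int_0^T\alpha_tdt-h\sum_{i=1}^N\Phi(\eta_i)\Big],\qquad V(\cT):=\sup_{\text{schedules on }\cT}J .
\]
\end{definition}

\begin{remark}
This is the reduced form of the contracting problem. By \cite[Propositions 1 and 2]{ABEH24}, the continuation utility generated by an admissible contract solves \eqref{Y} under the agent's optimal effort. Conversely, the schedules constructed below are bounded and are non-anticipative functions of $X$, once $dB$ is written as $dX-\alpha\,dt$. An agent who answers such a contract with effort $\alpha'$ obtains
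\[
Y_0-\EE^{\alpha'}\!\int_0^Te^{-kt}\Big[\big(Z_t\alpha_t-c(\alpha_t)\big)-\big(Z_t\alpha'_t-c(\alpha'_t)\big)\Big]dt\le Y_0,
\]
with equality only for $\alpha'=\alpha$. These schedules are therefore incentive compatible contracts.
\end{remark}

\section{The principal-agent problem}\label{pa}

We start from the efficient plan. Fix $n>0$, so that $n/h$ is a target number of dates per unit of time. There is a unique pair $a_*,\eta_*>0$ with
\[
n\eta_*=c(a_*),\qquad c'(a_*)\Phi'(\eta_*)=1,
\]
because $c'(a)\Phi'(c(a)/n)$ increases continuously from $0$ to $\infty$. Set
\[
c_*:=c(a_*),\quad z:=c'(a_*),\quad f:=\frac{\eta_*}{z}-\Phi(\eta_*)>0,
\]
\[
\Gamma_a:=\frac{z^2}{c''(a_*)},\quad \Gamma_\eta:=\frac{n}{z\Phi''(\eta_*)},\quad \Gamma:=\Gamma_a+\Gamma_\eta .
\]
The number $fh$ is the shadow price of one date. It can also be read as a fee charged for each scheduled date. Deviations from the efficient plan are measured by the non-negative convex functions
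\[
D(a):=c(a)-c_*-z(a-a_*),\qquad G(\eta):=z\big(\Phi(\eta)-\Phi(\eta_*)\big)-(\eta-\eta_*).
\]

\begin{proposition}\label{identity}
Every schedule satisfies $J-fhN=T(a_*-c_*/z)-\cL/z$, where
\[
\cL:=Y_0+\EE\Big[\int_0^T\big(kY_t+D(\alpha_t)\big)dt+h\sum_{i=1}^NG(\eta_i)\Big].
\]
\end{proposition}

The loss $\cL$ consists of the agent's initial utility, the interest on his deferred pay, and the distortions of effort and pay.

Next we introduce the limit objects. Let $\psi(y)$ be the multiple of $\Ai(y-\omega)$ that is positive on $(0,\infty)$ and has unit norm in $L^2(0,\infty)$. Extend it by zero to $(-\infty,0]$. Let $b:=\psi'/\psi$ on $(0,\infty)$ and $b(0):=0$. The \emph{Ferrari--Spohn diffusion} \cite{FS05} is the stationary solution of
\[
d\mathcal Y_s=b(\mathcal Y_s)ds+dW_s .
\]
It stays in $(0,\infty)$ and has marginal density $\psi^2$. The scale of deferred pay will be
\[
\ell:=\Big(\frac{z^4}{2\Gamma k}\Big)^{1/3}.
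\]
In this section $c,\Phi,n,R$ and $K>z$ are fixed. Limits are taken along any sequence of parameters $(k,T,h)$ such that $h\in(0,1]$ and
\begin{equation}\label{H}
k\to0,\qquad \frac{Tk^{2/3}}{\log(1/k)}\to\infty .
\end{equation}
Let $\cT^{\rm per}$ be the calendar $T_i=ih/n$, $1\le i\le\lfloor nT/h\rfloor$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} and \eqref{H} hold, with $K>z$. The infimum of $\cL$ over all calendars and schedules is $(\omega+o(1))k\ell T$. The same is true of the infimum over schedules on $\cT^{\rm per}$. Consequently,
\[
\sup_{\cT}\big\{V(\cT)-fh|\cT|\big\}=T\Big[a_*-\frac{c_*}z-(\omega+o(1))\Big(\frac{zk^2}{2\Gamma}\Big)^{1/3}\Big].
\]
If $N=nT/h$ is an integer, then $\sup_{|\cT|=N}V(\cT)$ and $V(\cT^{\rm per})$ are both equal to
\[
T\Big[a_*-n\Phi(\eta_*)-(\omega+o(1))\Big(\frac{zk^2}{2\Gamma}\Big)^{1/3}\Big].
\]
\end{theorem}

\begin{remark}
If effort is observable, the term $Z\,dB$ can be removed from \eqref{Y}. The principal can then impose $a_*$, deliver $R$ during the first unit of time, and repay the cost of effort with interest at each date of $\cT^{\rm per}$. This keeps $Y\ge0$ and gives $\cL=O(1+kT)$. The Airy term is therefore the cost of moral hazard.
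\end{remark}

We call a sequence of schedules \emph{asymptotically optimal} if $\cL=(\omega+o(1))k\ell T$. Write $\mu:=h\sum_i\delta_{T_i}$. Let $\mathsf t$ be uniform on $[0,T]$ and $\mathsf i$ uniform on $\{1,\dots,N\}$, both independent of the schedule. Put $Y_t:=0$ for $t>T$.

\begin{theorem}\label{structure}
Under the hypotheses of Theorem \ref{main}, every asymptotically optimal sequence of schedules has the following properties.
\begin{enumerate}
\item The dates are evenly spread: $hN=nT+o(T/\ell)$ and, for every fixed $M$,
\[
\sup_{0<s\le M\ell^2}\ \frac1T\int_0^{T-s}\big|\mu(t,t+s]-ns\big|\,dt=o(\ell).
\]
\item Effort and pay follow a feedback rule. In probability,
\[
\ell(\alpha_{\mathsf t}-a_*)-\frac{z^3}{\Gamma c''(a_*)}\,b\Big(\frac{Y_{\mathsf t}}\ell\Big)\to0,\qquad
\ell(\eta_{\mathsf i}-\eta_*)+\frac{z}{\Gamma\Phi''(\eta_*)}\,b\Big(\frac{Y_{T_{\mathsf i}-}}\ell\Big)\to0 .
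\]
\item The finite-dimensional distributions of $\big(\ell^{-1}Y_{\mathsf t+s\ell^2/z^2}\big)_{s\ge0}$ converge to those of the Ferrari--Spohn diffusion. Moreover, $\EE Y_{\mathsf t}/\ell\to2\omega/3$.
\end{enumerate}
\end{theorem}

\begin{remark}
The function $b$ is decreasing. To first order, good performance therefore raises pay and lowers effort. Part 3 shows that two thirds of the cost of moral hazard is interest on deferred pay.
\end{remark}

\section{The benchmark model}\label{bench}

We now take $c(a)=a^2/2$, $U(x)=x^{1/\gamma}$ with $\gamma>1$, and $h=1$, as in \cite[Section 4]{ABEH24}. The parameters $T>0$, $k>0$ and $R\ge0$ are fixed. We let $N\to\infty$ and study $V_N:=\sup_{|\cT|=N}V(\cT)$.

\begin{theorem}\label{benchmark}
The principal's value has the following asymptotics.
\begin{enumerate}
\item Let $\lambda_N:=\gamma^{-1/(2\gamma-1)}(2N/T)^{(\gamma-1)/(2\gamma-1)}$. If $K=\infty$, or more generally if $K=K_N\ge2\lambda_N$, then
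\[
V_N=\Big(1-\frac1{2\gamma}\Big)T\lambda_N-(\omega+o(1))\,T\Big(\frac{(\gamma-1)k^2}{(2\gamma-1)\lambda_N}\Big)^{1/3}.
\]
The value of the calendar $T_i=iT/N$ has the same expansion.
\item If $K<\infty$ is fixed, then
\[
KT-V_N\sim N^{1-\gamma}\Big(K\sqrt{\frac{(\gamma-1)\log N}{k}}\ \arccosh(e^{kT})\Big)^{\gamma}.
\]
Moreover, if $|\cT_N|=N$ and $KT-V(\cT_N)\sim KT-V_N$, then
\[
\frac{|\cT_N\cap(t,T]|}{N}\to\frac{\arccosh(e^{k(T-t)})}{\arccosh(e^{kT})},\qquad 0\le t\le T .
\]
\end{enumerate}
\end{theorem}

For the square-root utility used in the simulations of \cite{ABEH24}, part 1 reads
\[
V_N=\tfrac34T^{2/3}N^{1/3}-(\omega+o(1))\,T\,(k^2/3)^{1/3}(T/N)^{1/9}.
\]

\section{Frequency, distribution and renegotiation}\label{design}

\subsection{The payment frequency}
Take $h=1$ and suppose that each date costs a given fee $f>0$. Suppose that $\eta\Phi'(\eta)-\Phi(\eta)=f$ has a root $\eta_*$, and that $K>z:=1/\Phi'(\eta_*)$. Define $a_*$ by $c'(a_*)=z$. Under \eqref{H}, Theorem \ref{structure} shows that the optimal frequency is $n=c(a_*)/\eta_*$, up to a relative error $o(k^{1/3})$. For $U(x)=\sqrt x$ and $c(a)=a^2/2$, the limiting interval between payments is $8f^{3/2}$, and the net profit per unit of time is
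\[
\frac1{4\sqrt f}-(\omega+o(1))\Big(\frac{2\sqrt f\,k^2}{3}\Big)^{1/3}.
\]

\subsection{The distribution of the dates}
Part 1 of Theorem \ref{structure} is a strong regularity requirement. For $h=1$, the number of dates in a typical window of length $\ell^2$ must be correct up to $o(\ell)$. Dates drawn in advance from a Poisson process would not meet it.

Under a fixed cap in the benchmark, the limiting density of dates is proportional to $(1-e^{-2k(T-t)})^{-1/2}$, so equal spacing is not asymptotically optimal. The principal then wants maximal effort at all times. She holds a reserve proportional to the standard deviation of the remaining discounted noise, and this reserve is released fastest near maturity.

\subsection{Initial negotiation and renegotiation}\label{reneg}
Schedules on consecutive intervals can be concatenated. The continuation utility of the long schedule is that of the current piece plus the discounted initial utilities of the later pieces. It solves \eqref{Y} and is non-negative. Since $J$, $N$ and $T$ are additive, so is $\cL$, by Proposition \ref{identity}.

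In particular, a chain of short contracts never beats initial negotiation when its discounted reservation utilities add up to $R$. This is the normalization of \cite[Section 5.5]{ABEH24}, where the last numerical example suggests the opposite.

Let $\cL^*$ be the infimum of $\cL$ over all calendars and schedules of horizon $T$. A principal who renegotiates every $T$ units of time, with reservation utility $R$ each time, has a minimal loss of $\cL^*/T$ per unit of time. The next result determines how long she must commit.

\begin{theorem}\label{commit}
Let Assumption \ref{ass} hold, with $K>z$. Let $k\to0$, with $T>0$ and $h\in(0,1]$ varying arbitrarily.
\begin{enumerate}
\item If $kT\le1$, every sequence of schedules with $\cL=O(k^{2/3}T)$ satisfies $\liminf Y_0/\log(1/k)>0$.
\item $\cL^*/T\sim\omega k\ell$ if and only if $Tk^{2/3}/\log(1/k)\to\infty$.
\end{enumerate}
\end{theorem}

\appendix
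\section{Appendix}

Constants $C$ may change from line to line. They never depend on $k,T,h$ or the calendar, except in Section \ref{pfbench}, where $k$ and $T$ are fixed. We write
\[
\eps:=1/\ell,\qquad\theta:=z^2/\Gamma,\qquad r(u):=\min\{u^2,|u|\},
\]
so that $k\ell=\frac12\theta z^2\eps^2=\frac12\Gamma\theta^2\eps^2$. We also set $\tilde c_t:=c(\alpha_t)-c_*$ and, at $t=T_i$, $\eta_t:=\eta_i$ and $\tilde\eta_t:=\eta_i-\eta_*$. Then \eqref{Y} becomes
\begin{equation}\label{Y2}
dY_t=(kY_t+\tilde c_t)dt-\tilde\eta_t\,d\mu+\eta_*(n\,dt-d\mu)+Z_tdB_t .
\end{equation}

\begin{proof}[Proof of Proposition \ref{identity}]
By definition, $za=za_*-c_*+c(a)-D(a)$ and $z\Phi(\eta)=G(\eta)+\eta-zf$. Insert these in $zJ$. Then use
\[
h\sum_i\EE\eta_i-\EE\int_0^Tc(\alpha_t)dt=Y_0+\EE\int_0^TkY_tdt,
\]
which follows from \eqref{Y} and $Y_T=0$.
\end{proof}

\subsection{Auxiliary results}

For small $|q|$, define $a(q)$ and $\eta(q)$ by $c'(a(q))=z/(1+q)$ and $\Phi'(\eta(q))=(1+q)/z$.

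\begin{lemma}\label{local}
As $q\to0$, we have $a(q)-a_*=-zq/c''(a_*)+O(q^2)$ and
\[
c(a(q))-c_*=-\Gamma_aq+O(q^2),\qquad n(\eta(q)-\eta_*)=\Gamma_\eta q+O(q^2).
\]
For small $|q|$ and all $a\in\RR$, $\eta\ge0$,
\begin{align*}
D(a)+q(c(a)-c_*)&\ge-\tfrac12\Gamma_aq^2-C|q|^3+C^{-1}|a-a(q)|^2,\\
G(\eta)-q(\eta-\eta_*)&\ge-\tfrac1{2n}\Gamma_\eta q^2-C|q|^3+C^{-1}r(\eta-\eta(q)).
\end{align*}
Both are equalities up to $O(|q|^3)$ at $a=a(q)$ and $\eta=\eta(q)$.
\end{lemma}

\begin{proof}
The expansions follow from the implicit function theorem. The left-hand sides are convex, with minimizers $a(q)$ and $\eta(q)$, and Taylor's formula gives their minimal values. The first is uniformly convex. The second is uniformly convex near $\eta_*$, and hence grows at least linearly outside a neighborhood of $\eta_*$.
\end{proof}

Taking $q=0$ and using Assumption \ref{ass}, we get, for $\eps\le1$,
\begin{equation}\label{crude}
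|\tilde c_t|+|Z_t^2-z^2|\le C\big(\eps+D(\alpha_t)/\eps\big),\qquad |\tilde\eta_t|\le C\big(\eps+G(\eta_t)/\eps\big),
\end{equation}
as well as $|Z_t-z|^2\le CD(\alpha_t)$.

We need some facts on $\psi$, which solves $\psi''=(y-\omega)\psi$ on $(0,\infty)$. It is the Dirichlet ground state: the minimum of $\int_0^\infty(\varphi'^2+y\varphi^2)$ over unit vectors of $L^2$ in $H^1_0(0,\infty)$ is $\omega$, and it is attained only at $\pm\psi$. Comparing $\psi$ with its dilations gives $\int y\psi^2=2\omega/3$. Moreover,
\begin{equation}\label{airy}
b'=y-\omega-b^2<0,\qquad b(y)<1/y,\qquad b(\omega)<0,\qquad b(y)\ge-C(1+\sqrt y).
\end{equation}
Indeed, $\psi^2b'$ has derivative $\psi^2$ and vanishes at infinity. The function $y\psi'-\psi$ vanishes at $0$ and at infinity, and its derivative $y(y-\omega)\psi$ is first negative and then positive. The last two bounds follow from $\Ai'(0)<0$ and $\Ai'(y)/\Ai(y)\sim-\sqrt y$.

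The law of $Y_t$ may be singular, so we smooth it. Let $\zeta$ be an independent variable with density $\kappa(x):=1/(\pi\cosh x)$. Note that $|\kappa'|\le\kappa$ and $|\kappa''|\le\kappa$. Given $\delta>0$, let $\kappa_\delta$ be the density of $\delta\zeta$. For an integrable random variable $y$, let $\rho(x):=\EE\kappa_\delta(x-y)$ and define
\[
S(y):=-\int\rho\log\rho,\quad I(y):=\int\frac{\rho'^2}\rho,\quad g:=\kappa_\delta*\frac{\rho'}\rho,\quad\cE(y):=\tfrac14I(y)+\EE y .
\]
The entropy $S$ and the Fisher information $I$ are unchanged when a constant is added to $y$.

\begin{lemma}\label{smooth}
The following properties hold.
\begin{itemize}
\item[(i)] $|g|\le\delta^{-1}$ and $|g'|\le2\delta^{-2}$. Also $\EE g(y)=0$, $\EE g'(y)=-I(y)$ and $\EE g(y)^2\le I(y)\le\delta^{-2}$.
\item[(ii)] For every integrable random variable $u$,
\[
|I(y+u)-I(y)|\le3\delta^{-3}\EE|u|,\qquad S(y+u)\ge S(y)-\EE[g(y)u]-3\EE r(u/\delta).
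\]
\item[(iii)] Let $dy_t=u_tdt+v_tdB_t$, with $y_0$ integrable and $\EE\int(|u_t|+v_t^2)dt<\infty$. Let $g_t$ be associated with $y_t$. Then $S(y_t)$ is absolutely continuous, with derivative $-\EE[u_tg_t(y_t)+\frac12v_t^2g_t'(y_t)]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $|\rho'|\le\rho/\delta$ and $|\rho''|\le\rho/\delta^2$, which gives the bounds on $g$, $g'$ and $I$. Since $\kappa$ is even, $\EE(\kappa_\delta*F)(y)=\int\rho F$ for bounded $F$. Apply this to $\rho'/\rho$, to its derivative and, after Jensen's inequality, to its square.

(ii) Let $\tilde\rho$ correspond to $y+u$. Then $\|\tilde\rho-\rho\|_1\le\delta^{-1}\EE|u|$ and $\|\tilde\rho'-\rho'\|_1\le\delta^{-2}\EE|u|$. On the convex cone $\{|p|\le s/\delta\}$, the partial derivatives of $(s,p)\mapsto p^2/s$ are bounded by $\delta^{-2}$ and $2\delta^{-1}$. This proves the first claim.

For the second, put $\phi:=\kappa_\delta*\log\rho$, so that $\phi'=g$ and $S(y)=-\EE\phi(y)$. We have
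\[
S(y+u)=-\EE\phi(y+u)-\int\tilde\rho\log(\tilde\rho/\rho).
\]
By (i), $\phi(y+u)\le\phi(y)+g(y)u+2r(u/\delta)$. The relative entropy between $\kappa$ and its translate by $s$ is at most $r(s)$, because $\log\cosh$ has first and second derivatives bounded by $1$ and $\int\kappa\tanh=0$. By joint convexity of relative entropy, the last integral is at most $\EE r(u/\delta)$.

(iii) It\^o's formula gives $\partial_t\rho_t=-\partial_xj_t$, where
\[
j_t(x):=\EE\big[u_t\kappa_\delta(x-y_t)-\tfrac12v_t^2\kappa_\delta'(x-y_t)\big]
\]
is integrable in $(t,x)$. Let $\chi$ be smooth and compactly supported, equal to $1$ on $[-1,1]$, and let $\chi_m:=\chi(\cdot/m)$. Then
\[
\frac d{dt}\int\chi_m\rho_t\log\rho_t=\int j_t\Big(\chi_m\frac{\rho_t'}{\rho_t}+\chi_m'(1+\log\rho_t)\Big).
\]
Since $\EE|y_t|$ is bounded, so is $|\log\rho_t(x)|/(1+|x|)$. Hence $\chi_m'(1+\log\rho_t)$ is bounded uniformly in $m$, and it vanishes on $[-m,m]$. Integrating in time and letting $m\to\infty$, we find that $S(y_t)$ has derivative $-\int j_t\rho_t'/\rho_t$. This is the stated expression.
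\end{proof}

\begin{lemma}\label{uncertainty}
Let $\delta_j\to0$, let $y_j\ge0$ be integrable, and compute $\cE(y_j)$ and $g_j$ with $\delta=\delta_j$. Then $\liminf\cE(y_j)\ge\omega$. If $\cE(y_j)\to\omega$, then $y_j$ converges in law to $\psi^2(y)dy$, $\EE y_j\to2\omega/3$, and for every bounded Lipschitz function $F$,
\[
\limsup_j\EE\big|\tfrac12g_j(y_j)-F(y_j)\big|\le\|\psi'-F\psi\|_2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\cE(y_j)$ is bounded. Let $\varphi_j:=\sqrt{\rho_j}$, so that $\frac14I(y_j)=\|\varphi_j'\|_2^2$. The functions $\varphi_j$ are bounded in $H^1(\RR)$, and the densities $\varphi_j^2$ are tight. Along a subsequence, $\varphi_j\to\varphi$ weakly in $H^1$ and strongly in $L^2$.

Then $y_j$ converges in law to $\varphi^2(y)dy$. Since $y_j\ge0$, the continuous function $\varphi$ vanishes on $(-\infty,0]$. By lower semicontinuity, $\liminf\cE(y_j)\ge\int(\varphi'^2+y\varphi^2)\ge\omega$.

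If $\cE(y_j)\to\omega$, then $\varphi=\psi$ and both terms of $\cE(y_j)$ converge. Hence $\varphi_j\to\psi$ strongly in $H^1$. Finally, $\frac12g_j(y_j)$ is the conditional mean of $(\varphi_j'/\varphi_j)(y_j+\delta_j\zeta)$ given $y_j$. The expectation in the statement is therefore at most $\|\varphi_j'-F\varphi_j\|_2+\mathrm{Lip}(F)\,\delta_j\EE|\zeta|$.
\end{proof}

\subsection{A lower bound for every calendar}

Take $\delta:=\eps^{1/10}$ and $y_t:=\eps Y_t$. Let $S_t,I_t,g_t,\cE_t$ be associated with $y_t$, and set
\[
q_t:=-\tfrac12\theta\eps\,g_t(y_t).
\]
The subscript $t-$ denotes the same objects for $y_{t-}$. Note that $|q_t|\le C\eps/\delta\to0$ and $\EE q_t=\EE q_{t-}=0$. Define
\[
\mathcal Q:=\int_0^T\EE|\alpha_t-a(q_t)|^2dt+\int\EE\, r\big(\eta_t-\eta(q_{t-})\big)\,d\mu .
\]

\begin{proposition}\label{lower}
Let $k\to0$ and $T\ge\ell^2$. Every sequence of schedules with $\cL=O(\eps^2T)$ satisfies
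\[
\cL\ge Y_0+k\ell\int_0^T\cE_t\,dt+C^{-1}\mathcal Q-o(\eps^2T).
\]
In particular, $\cL\ge Y_0+(\omega-o(1))k\ell T$.
\end{proposition}

\begin{proof}
\emph{Step 1: a priori bounds.} Consider the deterministic measure
\[
\nu(dt):=\EE\big[kY_t+|\tilde c_t|\big]dt+\EE|\tilde\eta_t|\,\mu(dt).
\]
By \eqref{crude}, $\nu[0,T]\le C\eps(T+\mu[0,T])$. Taking expectations in \eqref{Y2} gives
\begin{equation}\label{disc}
\eta_*\big|\mu(s,t]-n(t-s)\big|\le|\EE Y_t-\EE Y_s|+\nu(s,t].
\end{equation}
Apply this on $(0,T]$, using $Y_0\le\cL$ and $Y_T=0$. Together with \eqref{crude} and the definition of $\cL$, this yields
\begin{equation}\label{apriori}
\begin{gathered}
|\mu[0,T]-nT|+\nu[0,T]+\int_0^T\EE|Z_t^2-z^2|dt\le C\eps T,\\
\int_0^T\EE Y_tdt\le CT/\eps .
\end{gathered}
\end{equation}

\emph{Step 2: replacing dates by time.} We claim that
\begin{equation}\label{datesI}
\int I_{t-}\,d\mu\le n\int_0^TI_t\,dt+o(T).
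\end{equation}
Let $\Delta:=\eps^{-4/3}$. Cut $[0,T]$ into equal intervals of length between $\Delta$ and $2\Delta$. In each, choose an interior point at which $\EE Y$ is at most its average over the interval. With $0$ and $T$, these points form a partition $t_0<\dots<t_m$, where $m\le2T/\Delta$. The intervals $\mathcal I_j:=(t_{j-1},t_j]$ have length at most $4\Delta$.

By \eqref{apriori}, $\sum_j\EE Y_{t_j}\le C\eps^{1/3}T$. Hence \eqref{disc} gives
\[
\sum_j\big|\mu(\mathcal I_j)-n|\mathcal I_j|\big|\le C\eps^{1/3}T .
\]
Let $t\in\mathcal I_j$. By \eqref{Y2}, each of $Y_t-Y_{t_{j-1}}$ and $Y_{t-}-Y_{t_{j-1}}$ is a constant plus a variable whose $L^1$ norm is at most
\[
\varpi_j:=\nu(\mathcal I_j)+\Big(\EE\int_{\mathcal I_j}Z_t^2dt\Big)^{1/2}.
\]
By Lemma \ref{smooth}(ii), the values of $I_t$ and $I_{t-}$ on $\mathcal I_j$ differ from each other by at most $6\delta^{-3}\eps\varpi_j$. By Cauchy--Schwarz, $\sum_j|\mathcal I_j|\varpi_j\le C(\eps\Delta+\sqrt\Delta)T\le C\eps^{-2/3}T$. Since $I\le\delta^{-2}$, the error in \eqref{datesI} is at most $C\delta^{-3}\eps^{1/3}T=C\eps^{1/30}T$.

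\emph{Step 3: entropy balance.} Between dates, Lemma \ref{smooth}(i) and (iii) give
\[
\tfrac\theta2\dot S_t=\tfrac12k\ell I_t+\EE[q_t\tilde c_t]+\EE[q_tkY_t]-\tfrac14\theta\eps^2\EE\big[(Z_t^2-z^2)g_t'(y_t)\big].
\]
By \eqref{apriori}, the last two terms integrate to $O(\eps^3\delta^{-2}T)$.

At a date $t$, the process $y$ jumps by the constant $-\eps h\eta_*$, which leaves $S$ unchanged, and by $-\eps h\tilde\eta_t$. We use Lemma \ref{smooth}(ii) and the inequality $r(su)\le s\,r(u)$ for $0\le s\le1$. This gives
\[
\tfrac\theta2(S_t-S_{t-})\ge-h\EE[q_{t-}\tilde\eta_t]-C\eps\delta^{-1}h\,\EE G(\eta_t).
\]
The last terms sum to $O(\eps^3\delta^{-1}T)$.

Both $y_0$ and $y_T$ are constants, so $S_T=S_0$. Adding $\frac\theta2(S_T-S_0)$ to $\cL$, we obtain
\begin{align*}
\cL\ge{}&Y_0+k\ell\int_0^T\big(\EE y_t+\tfrac12I_t\big)dt+\int_0^T\EE\big[D(\alpha_t)+q_t\tilde c_t\big]dt\\
&+\int\EE\big[G(\eta_t)-q_{t-}\tilde\eta_t\big]d\mu-o(\eps^2T).
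\end{align*}
Apply Lemma \ref{local} to the last two integrals. The cubic terms contribute $O(\eps^3\delta^{-3}T)=o(\eps^2T)$. Moreover, $\EE q_t^2\le\frac14\theta^2\eps^2I_t=k\ell I_t/(2\Gamma)$, and likewise at $t-$. By \eqref{datesI}, the two integrals add up to at least
\[
C^{-1}\mathcal Q-\frac{\Gamma_a+\Gamma_\eta}{4\Gamma}\,k\ell\int_0^TI_tdt-o(\eps^2T).
\]
This proves the first claim. The second follows because $\inf_t\cE_t\ge\omega-o(1)$, by Lemma \ref{uncertainty}.
\end{proof}

\subsection{A schedule on the periodic calendar}

\begin{proposition}\label{upper}
Fix a small $\beta>0$. For all sufficiently small $k$ and all $T\ge\ell^2$, there is a bounded schedule on $\cT^{\rm per}$, adapted to the output, with
\[
\cL\le(1+2\beta)\omega k\ell T+C_\beta(1+k^{5/6}T)\log(1/k).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} After the last date we take $Y=\alpha=0$, at a loss of at most $D(0)/n$. If the remaining horizon exceeds $k^{-5/6}$, we cut it at dates into pieces of length between $k^{-5/6}/3$ and $k^{-5/6}$, and concatenate as in Section \ref{reneg}. It thus suffices to prove
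\begin{equation}\label{block}
\cL\le(1+2\beta)\omega k\ell T+C_\beta\log(1/k)
\end{equation}
when $T$ is a multiple of $h/n$ and $\ell^2/2\le T\le k^{-5/6}$.

We first allow a flow of pay. Suppose that $\alpha$ and $\hat\eta\ge0$ are bounded by $C$, and that
\[
d\hat Y_t=\big(k\hat Y_t+c(\alpha_t)-n\hat\eta_t\big)dt+Z_tdB_t,\qquad\hat Y\ge0,\quad\hat Y_0\ge R,\quad\hat Y_T=0 .
\]
With $T_0:=0$, pay this flow in arrears by setting
\[
\eta_i:=\frac nh\int_{T_{i-1}}^{T_i}e^{k(T_i-t)}\hat\eta_t\,dt .
\]
Then $Y_t=\hat Y_t+n\int_{T_{i-1}}^te^{k(t-u)}\hat\eta_udu$ on $[T_{i-1},T_i)$. This defines a schedule, and $0\le Y-\hat Y\le C$. Since $G$ is convex and Lipschitz on bounded sets, Jensen's inequality gives
\begin{equation}\label{flow}
\cL\le\hat Y_0+\EE\int_0^T\big(k\hat Y_t+D(\alpha_t)+nG(\hat\eta_t)\big)dt+CkT .
\end{equation}

\emph{Step 2: the feedback.} Let $\lambda:=\Gamma\beta^2/(8z^2)$ and $L:=2\lambda^{-1}\log(1/k)$. Start from $\hat Y_0=L$, and write $x:=\hat Y-L$ and $s:=T-t$. Define
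\[
q^0(x):=\max\big\{-\beta^2,\,-(1+\beta)\theta\eps\,b(\eps x)\big\},\qquad q^1(t,x):=\min\Big\{\beta^2,\frac{4x^+}{\Gamma s}\Big\},
\]
with $q^0(x):=-\beta^2$ for $x\le0$. By \eqref{airy}, $q^0$ is non-decreasing and locally Lipschitz. It satisfies $q^0(x)\ge-2\theta/x$ for $x>0$, and $q^0(x)\ge0$ for $x\ge\omega\ell$. It equals $-\beta^2$ exactly on a half-line $x\le x_\beta$, where $0<x_\beta\le2\theta/\beta^2$.

With $q:=q^0+q^1$, use the controls $\alpha=a(q)$ and $\hat\eta=\eta(q)$ until the first time $\tau$ at which
\[
x=-L,\qquad\text{or}\qquad x=L+\Gamma\beta^2s/4,\qquad\text{or}\qquad s=L .
\]
Up to $\tau$ we have $0\le\hat Y\le3s$. By \eqref{airy}, $q^0\le C(\eps+\sqrt{kT})\le\beta^2$ there. Hence $|q|\le2\beta^2$, and $Z=z/(1+q)\le K$ for small $\beta$. The coefficients are Lipschitz, so the equation has a strong solution, whether it is written in terms of $B$ or of $X$.

After $\tau$, take $\alpha=0$ and $n\hat\eta_t=e^{k(t-\tau)}\hat Y_\tau/(T-\tau)$. Then $\hat Y\ge0$ and $\hat Y_T=0$, and the integrand in \eqref{flow} is at most $C$ on $[\tau,T]$.

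\emph{Step 3: early exit is unlikely.} By Lemma \ref{local}, the drift of $x$ is $k\hat Y-\Gamma q+O(q^2)$, and $k\hat Y\le3k^{1/6}$. Let $\xi$ be either $-x$ or $x-\Gamma\beta^2s/4$, so that $\xi_0\le0$. On $\{\xi>0\}$ we have $q=-\beta^2$ in the first case. In the second case $q^1=\beta^2$ and, for small $k$, $q^0\ge-\beta^2/4$. In both cases $\xi$ has drift at most $-\Gamma\beta^2/4$ on $\{\xi>0\}$, and its volatility is at most $2z$ in absolute value.

Thus $e^{\lambda\xi}$ has non-positive drift on $\{\xi>0\}$ and drift at most $C$ elsewhere. It follows that $\PP(\xi_\tau=L)\le(1+CT)e^{-\lambda L}\le Ck$, and so $\EE[T-\tau]\le L+C$.

\emph{Step 4: verification.} Let $w(t,x):=\int_0^xq(t,u)du$. The properties of $q^0$ give $w\ge-C_\beta\log(1/k)$. Since $\int_0^xq^1=\max_{0\le u\le\beta^2}(ux-\Gamma su^2/8)$, we have $\partial_tw=\Gamma(q^1)^2/8$. Moreover, $\partial_xq^1\le C/s$ and $q^0q^1\ge-C/s$.

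The gradient of $w$ is Lipschitz on the region visited before $\tau$, and the diffusion is non-degenerate there. So It\^o's formula applies \cite[Section 2.10]{Kry80}. By Lemma \ref{local}, the sum of the integrand in \eqref{flow} and the drift of $w(t,x_t)$ is
\begin{align*}
\mathcal R&=k\hat Y(1+q)-\tfrac12\Gamma q^2+O(|q|^3)+\tfrac12Z^2\partial_xq+\tfrac18\Gamma(q^1)^2\\
&\le(1+2\beta^2)k\hat Y-\tfrac12\Gamma(1-C\beta^2)(q^0)^2+\tfrac12z^2(1+C\beta^2)\,\partial_xq^0+C/s .
\end{align*}
For $x<x_\beta$ this is at most $C_\beta kL+C/s$. For $x>x_\beta$, put $y=\eps x$ and use \eqref{airy}. Then $\mathcal R-2kL-C/s$ is at most
\[
k\ell\Big[(1+2\beta^2)y-(1-C\beta^2)(1+\beta)^2b(y)^2+(1+C\beta^2)(1+\beta)\big(b(y)^2+\omega-y\big)\Big].
\]
For small $\beta$, the coefficients of $y$ and of $b(y)^2$ are negative, and the bracket is at most $(1+2\beta)\omega$. Integrate up to $\tau$, and use $w(0,0)=0$ and the lower bound on $w$. With Step 3 and \eqref{flow}, this gives \eqref{block}.
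\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{commit}}

\begin{proof}[Proof of Theorem \ref{main}]
Under \eqref{H}, the second term in Proposition \ref{upper} is $o(k\ell T)$. Letting $\beta\to0$ gives the upper bound on the loss. Nearly optimal schedules then have $\cL=O(\eps^2T)$, so Proposition \ref{lower} gives the lower bound. The formulas follow from Proposition \ref{identity}, since $k\ell/z=(zk^2/(2\Gamma))^{1/3}$ and $a_*-c_*/z+fn=a_*-n\Phi(\eta_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{commit}]
By Assumption \ref{ass}, $c(a)\le Cc'(a)^2$. Let $F_t:=\exp(-\lambda_tY_t)$, where $\lambda_t:=\lambda e^{k(T-t)}$ and $\lambda$ is a large constant. The jumps of $F$ are non-negative, and its drift is
\[
F_t\big(\tfrac12\lambda_t^2Z_t^2-\lambda_tc(\alpha_t)\big)\ge F_tZ_t^2 .
\]
As $F\le1$ and $kT\le1$, we get $\EE F_t\ge F_0\ge e^{-CY_0}$ and $\EE\int_0^TF_tZ_t^2dt\le1-F_0\le CY_0$. Since $z^2F_t\le2F_tZ_t^2+CD(\alpha_t)$, it follows that $Te^{-CY_0}\le C\cL$. If $\cL=O(k^{2/3}T)$, then $e^{-CY_0}=O(k^{2/3})$. This proves part 1.

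In part 2, sufficiency is Theorem \ref{main}. For necessity, suppose that $\cL^*\sim\omega k\ell T$, but that $T=O(\ell^2\log(1/k))$ along a subsequence. Choose schedules with $\cL\sim\omega k\ell T$. Part 1 gives $Y_0\ge C^{-1}\log(1/k)$. Since $Y_0\le\cL$, this forces $T\ge\ell^2$ for small $k$. The bound on $T$ also gives $Y_0\ge C^{-1}k\ell T$. Proposition \ref{lower} then yields $\cL\ge(\omega+C^{-1}-o(1))k\ell T$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{structure}}

\emph{Step 1: typical times and typical dates.} By Proposition \ref{lower} and Lemma \ref{uncertainty},
\begin{equation}\label{near}
\int_0^T|\cE_t-\omega|\,dt=o(T),\qquad\mathcal Q=o(\eps^2T).
\end{equation}
We claim that $\cE_{T_{\mathsf i}-}\to\omega$ in probability as well. Let $e_t:=\EE y_t$, and let $F(0)=0$ and $F'(e)=\min\{e^+,\omega+1\}$. Apply the chain rule to $F(e_t)$, using \eqref{Y2} and, at the dates, $F''\le1$. With \eqref{apriori}, this gives
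\[
-F(e_0)\le\eps\eta_*\int F'(e_{t-})(n\,dt-d\mu)+C\eps^2T .
\]
Since $F(e_0)\le C\eps\cL$, we obtain $\int F'(e_{t-})d\mu\le n\int_0^Te_tdt+o(T)$. Combined with \eqref{datesI} and \eqref{near}, this yields
\[
\int\min\{\cE_{t-},\omega+1\}\,d\mu\le(n\omega+o(1))T .
\]
The claim follows, because $\mu[0,T]\sim nT$ and $\inf_t\cE_{t-}\ge\omega-o(1)$.

By Lemma \ref{uncertainty}, $y_{\mathsf t}$ and $y_{T_{\mathsf i}-}$ converge in law to $\psi^2(y)dy$. Since $0\le e_t\le\cE_t$, the same lemma and \eqref{near} also give
\begin{equation}\label{mean}
\int_0^T|e_t-2\omega/3|\,dt=o(T).
\end{equation}

\emph{Step 2: the feedback rule.} For every $\varsigma\in(0,1)$ we have $|u|\le\varsigma\eps+r(u)/(\varsigma\eps)$. Also $q_t^2=o(\eps)$ uniformly. Hence \eqref{near} and Lemma \ref{local} imply
\begin{equation}\label{linear}
\int_0^T\EE\Big[\Big|\alpha_t-a_*+\frac{zq_t}{c''(a_*)}\Big|+|\tilde c_t+\Gamma_aq_t|\Big]dt+\int\EE\Big|\tilde\eta_t-\frac{\Gamma_\eta}nq_{t-}\Big|d\mu=o(\eps T).
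\end{equation}
For $M\ge1$, let $\chi_M$ be smooth and non-decreasing, equal to the identity on $[-M,M]$, constant near $\pm\infty$, and such that $|\chi_M(u)|\le|u|$. Let $b_M:=\chi_M\circ b$ on $(0,\infty)$, extended by continuity as a constant on $(-\infty,0]$. Then $b_M$ is smooth, bounded, Lipschitz and non-increasing. Moreover, $d_M:=\|\psi'-b_M\psi\|_2\to0$ as $M\to\infty$.

By Step 1 and Lemma \ref{uncertainty},
\begin{equation}\label{score}
\int_0^T\EE|q_t+\theta\eps b_M(y_t)|dt+\int\EE|q_{t-}+\theta\eps b_M(y_{t-})|d\mu\le(Cd_M+o(1))\eps T .
\end{equation}
Here the times and dates at which $\cE$ is not close to $\omega$ have measure $o(T)$. They contribute $o(\eps T)$ by Cauchy--Schwarz, because $\EE q_t^2\le C\eps^2I_t$, likewise at $t-$, and $\int I_tdt+\int I_{t-}d\mu\le CT$.

Under the limit law $\psi^2(y)dy$, the closure of $\{b_M\ne b\}$ has probability tending to $0$ as $M\to\infty$. Part 2 of the theorem follows from \eqref{linear} and \eqref{score}, on letting $k\to0$ and then $M\to\infty$.

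\emph{Step 3: the calendar.} Inequality \eqref{disc} remains true if $\nu$ is replaced by
\[
\bar\nu(dt):=(k\EE Y_t+|\EE\tilde c_t|)dt+|\EE\tilde\eta_t|\,\mu(dt).
\]
Since $\EE q_t=\EE q_{t-}=0$, \eqref{linear} gives $\bar\nu[0,T]=o(\eps T)$. This proves $hN=nT+o(T/\ell)$. Integrating \eqref{disc} over windows of length $s$ gives
\[
\eta_*\int_0^{T-s}\big|\mu(t,t+s]-ns\big|dt\le2\ell\int_0^T|e_t-2\omega/3|dt+s\,\bar\nu[0,T].
\]
By \eqref{mean}, this is $o(\ell T)$ uniformly in $s=O(\ell^2)$, which proves part 1.

\emph{Step 4: the process.} The convergence of the mean is \eqref{mean}. Fix $\bar s>0$ and put $t(s):=\mathsf t+s\ell^2/z^2$ for $s\le\bar s$. We condition on $t(\bar s)\le T$, an event whose probability tends to one. For any deterministic measure on $[0,T]$, the expected mass of $(\mathsf t,t(\bar s)]$ is at most $C\ell^2/T$ times the total mass. We use this in each estimate below.

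The process $W_s:=\eps z(B_{t(s)}-B_{\mathsf t})$ is a Brownian motion independent of $y_{\mathsf t}$. Since $\Gamma\theta=z^2$, equation \eqref{Y2} can be written as
\[
y_{t(s)}=y_{\mathsf t}+\int_0^sb_M(y_{t(u)})du+W_s+A_s+E_s .
\]
Here, with all integrals taken over $(\mathsf t,t(s)]$,
\begin{align*}
A_s:={}&\eps\int\big(\tilde c_t-\Gamma_a\theta\eps b_M(y_t)\big)dt-\eps\int\Big(\tilde\eta_t+\frac{\Gamma_\eta}n\theta\eps b_M(y_{t-})\Big)d\mu,\\
E_s:={}&\eps\int kY_tdt+\eps\int(Z_t-z)dB_t+\eps\eta_*\int(n\,dt-d\mu)\\
&-\frac{\Gamma_\eta}n\theta\eps^2\int b_M(y_{t-})(n\,dt-d\mu).
\end{align*}
By \eqref{linear} and \eqref{score}, the expected total variation of $A$ is at most $Cd_M+o(1)$.

We claim that $\sup_{s\le\bar s}\EE|E_s|\to0$ for fixed $M$. The first two terms of $E_s$ are $O(\eps)$ in $L^1$, because $\cL=O(\eps^2T)$. The third is $o(1)$ by part 1. For the fourth, let $F'=b_M$ and apply It\^o's formula to $F(y_t)$. At a date, its jump is $-\eps h\eta_*b_M(y_{t-})+O(\eps^2h+\eps h|\tilde\eta_t|)$. Therefore
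\begin{align*}
\eps\eta_*\EE\Big|\int b_M(y_{t-})(n\,dt-d\mu)\Big|\le C_M\EE\Big[&1+y_{\mathsf t}+y_{t(s)}+\eps\nu(\mathsf t,t(s)]\\
&+\eps^2\mu(\mathsf t,t(s)]+\eps^2\int Z_t^2dt\Big].
\end{align*}
The right-hand side is bounded, by \eqref{apriori}. So the fourth term is $O(\eps)$, and the claim follows.

Let $\xi$ solve $d\xi_s=b_M(\xi_s)ds+dW_s$ with $\xi_0=y_{\mathsf t}$. The process $y_{t(s)}-E_s-\xi_s$ has finite variation. Since $b_M$ is non-increasing,
\[
|y_{t(s)}-E_s-\xi_s|\le\int_0^s|dA_u|+\mathrm{Lip}(b_M)\int_0^s|E_u|du .
\]
Hence $\limsup\EE|y_{t(s)}-\xi_s|\le Cd_M$.

As $k\to0$, $\xi$ converges in law to the solution of the same equation started from $\psi^2(y)dy$. By the same monotonicity argument, this solution is within $\bar s\,\EE|b(\mathcal Y_0)-b_M(\mathcal Y_0)|\le\bar s\,d_M$ of the Ferrari--Spohn diffusion in $L^1$. Letting $M\to\infty$ proves part 3. \qed

\subsection{Proof of Theorem \ref{benchmark}}\label{pfbench}

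\emph{Part 1.} Write $\lambda=\lambda_N$ and $h:=\lambda^{-1/(\gamma-1)}$. Change variables to
\[
t'=\lambda^2t,\qquad B'_{t'}=\lambda B_t,\qquad\alpha'=\alpha/\lambda,\qquad\eta_i'=\eta_i/h,
\]
leaving $Y$ unchanged. Since $\lambda h^\gamma=h$, this maps the benchmark to the problem of Definition \ref{def} with the same $c,\Phi,R$ and with scale $h$. The new horizon is $\lambda^2T$, the discount rate is $k/\lambda^2$, the cap is $K/\lambda\ge2$, and the profit is $\lambda J$.

The choice of $\lambda_N$ gives $hN=n\lambda^2T$ with $n=\frac12\gamma^{1/(\gamma-1)}$. For this $n$,
\[
a_*=z=1,\qquad\eta_*=\gamma^{-1/(\gamma-1)},\qquad n\Phi(\eta_*)=\frac1{2\gamma},\qquad\Gamma=\frac{2\gamma-1}{2(\gamma-1)}.
\]
Condition \eqref{H} holds, because the product of the horizon and the discount rate is constant. Apply Theorem \ref{main} with the caps $2$ and $\infty$, and divide by $\lambda$.

\medskip
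\emph{Part 2.} Here $\alpha=Z$. Set $\Lambda:=K\sqrt{2(\gamma-1)\log N}$ and
\[
v(t):=\Big(\int_t^Te^{-2ks}ds\Big)^{1/2},\qquad p(t):=-e^{kt}v'(t)=\sqrt{k/2}\,\big(1-e^{-2k(T-t)}\big)^{-1/2}.
\]
Then $\int_t^Tp=\arccosh(e^{k(T-t)})/\sqrt{2k}$. With $P:=\int_0^Tp$, the first claim is $KT-V_N\sim N^{1-\gamma}(\Lambda P)^\gamma$. Note that
\[
KT-J=\EE\,\Xi+\sum_i\EE\eta_i^\gamma,\qquad\text{where }\ \Xi:=\int_0^T(K-\alpha_t)dt\in[0,2KT].
\]

\emph{Step 1: a reserve is necessary.} Consider schedules with $KT-J=O(N^{1-\gamma}\Lambda^\gamma)$. Fix $t<T$ and $\varsigma\in(0,1/2)$, and let
\[
A:=\{e^{-kt}Y_t\le(1-2\varsigma)\Lambda v(t)\}.
\]
Suppose that $\PP(A)\ge\varsigma$ along a subsequence. Put $u:=(1-\varsigma)\Lambda/K$ and $\xi:=-v(t)^{-1}\int_t^Te^{-ks}dB_s$, and define $d\mathbb Q:=e^{u\xi-u^2/2}d\PP(\cdot\,|A)$. Under $\mathbb Q$, the process $B$ has drift $-ue^{-ks}/v(t)$ on $[t,T]$, and $\xi-u$ is standard normal.

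By \eqref{Y}, $0\le e^{-kt}Y_t+K^2T/2+\int_t^Te^{-ks}\alpha_sdB_s$. Taking expectations under $\mathbb Q$ gives
\[
0\le-\varsigma\Lambda v(t)+\frac{K^2T}2+\frac u{v(t)}\,\EE^{\mathbb Q}\Xi .
\]
Hence $\EE^{\mathbb Q}\Xi$ stays bounded away from zero. Since $\Xi$ is bounded, the same holds for $\EE^{\mathbb Q}[\Xi\,\mathbf 1_{\xi\le u+M}]$, with a large fixed $M$. Returning to $\PP$,
\[
\EE\,\Xi\ge C^{-1}e^{-u^2/2-Mu}=N^{-(1-\varsigma)^2(\gamma-1)+o(1)}.
\]
This contradicts the bound on $KT-J$. As $\varsigma$ is arbitrary, $\liminf\Lambda^{-1}e^{-kt}\EE Y_t\ge v(t)$.

\emph{Step 2: the lower bound and the limit calendar.} Let $\pi_N:=\Lambda^{-1}\sum_i(\EE\eta_i)\delta_{T_i}$. By Jensen's inequality,
\begin{equation}\label{jensen}
KT-J\ge\sum_i(\EE\eta_i)^\gamma\ge N^{1-\gamma}\big(\Lambda\,\pi_N[0,T]\big)^\gamma .
\end{equation}
The measures $\pi_N$ therefore have bounded mass. Let $\pi$ be a weak limit point, and let $H(t):=\int_{[t,T]}e^{-ks}\pi(ds)$. By \eqref{Y}, $e^{-kt}\EE Y_t\le\sum_{T_i>t}e^{-kT_i}\EE\eta_i$. Step 1 then gives $H\ge v$, and so
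\[
\pi[0,T]=H(0)+k\int_0^Te^{kt}H(t)dt\ge v(0)+k\int_0^Te^{kt}v(t)dt=P .
\]
Equality holds only if $\pi(dt)=p(t)dt$. With \eqref{jensen}, this shows that $KT-V_N\ge(1-o(1))N^{1-\gamma}(\Lambda P)^\gamma$.

Suppose now that $KT-J\sim N^{1-\gamma}(\Lambda P)^\gamma$. Then $\pi_N\to p(t)dt$. The numbers $m_i:=N\EE\eta_i/(\Lambda P)$ satisfy $\frac1N\sum m_i\to1$ and $\frac1N\sum m_i^\gamma\to1$. Strict convexity gives $\frac1N\sum|m_i-1|\to0$. Hence $\frac1N\sum\delta_{T_i}\to p(t)dt/P$, which is the stated limit of the calendar.

\emph{Step 3: a matching schedule.} Fix a small $\varsigma>0$. Let $m:=\lceil\varsigma N\rceil$ and $T':=T-N^{-\gamma}$. Place $m$ dates in $(T',T]$, the last one at $T$. Choose the other $N-m$ dates so that they cut $(0,T']$ into intervals of equal $p$-mass. Let $\bar\eta:=\Lambda(N-m)^{-1}\int_0^{T'}p$.

Take $Y_0:=\Lambda(v(0)+\varsigma)$ and $M_t:=K\int_0^te^{-ks}dB_s$. Let $\sigma$ be the first time at which $M=-\varsigma\Lambda$. Let $\tau$ be the first time at which $Y=0$, or $M=\Lambda v(0)$, or $t=T'$. Use effort $K$ until $\tau$ and zero effort afterwards. At a date $T_i\le T'$, deliver the utility $\bar\eta$ if $T_i\le\sigma\wedge\tau$, and nothing otherwise. At each of the last $m$ dates, deliver $e^{k(T_i-T')}Y_{T'}/m$.

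For the first $N-m$ dates, $e^{-kT_i}\bar\eta\le\Lambda\int_{T_{i-1}}^{T_i}e^{-ks}p(s)ds=\Lambda(v(T_{i-1})-v(T_i))$. Therefore
\[
e^{-kt}Y_t\ge\Lambda v(t)+\varsigma\Lambda+M_t\ge\Lambda v(t)>0\qquad\text{for }t\le\sigma\wedge\tau .
\]
So $Y$ can reach zero before $T'$ only if $M$ falls by $\Lambda v(\sigma)$ after $\sigma$. The quadratic variation of $M$ on $[\sigma,T]$ is $K^2v(\sigma)^2$. This event thus has probability at most $e^{-\Lambda^2/(2K^2)}=N^{1-\gamma}$, and the same bound holds for $M$ reaching $\Lambda v(0)$. Hence $\EE\,\Xi\le CN^{1-\gamma}$.

The first $N-m$ payments cost at most $(N-m)^{1-\gamma}(\Lambda P)^\gamma$. We always have $Y_{T'}\le C\Lambda$. With probability tending to one, $\sigma\wedge\tau=T'$ and $M_{T'}\le\varsigma\Lambda$. On this event the discounted utilities delivered up to $T'$ add up to $\Lambda(v(0)-o(1))$, so $Y_{T'}\le3e^{kT}\varsigma\Lambda$ for large $N$. The last $m$ payments therefore cost at most
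\[
Cm^{1-\gamma}\EE Y_{T'}^\gamma\le(C\varsigma+o(1))N^{1-\gamma}\Lambda^\gamma,
\]
with $C$ independent of $\varsigma$. Letting $N\to\infty$ and then $\varsigma\to0$ gives the upper bound on $KT-V_N$, and completes the proof. \qed

\end{document}
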